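# When More Shots Hurt: The Sharp Learning Curve of Wasserstein-Regular Encoders on Interleaved Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder without positional encoding that reads the prompt $(x_1,y_1,\dots,x_k,y_k,x)$ cannot see which label belongs to which input. Such encoders have nevertheless been proposed as in-context learners, on the strength of their Lipschitz regularity in the Wasserstein distance. We determine, up to constants, the best $k$-shot risk compatible with a Lipschitz constant $K$. The tasks are noiseless $\beta$-smooth maps of $[0,1]^d$ with bounded label density, where $d\ge3$ and $\beta\ge1$. For the distance $W_1$ and $\beta<d$, the risk is

$$k^{-\beta/d}+K^{-\beta/d}+\min\{1,\,k^{1/d}/K\}^{\beta/(d-\beta)}.$$

It falls until $k\asymp K$, stays flat until $k\asymp K^\beta$, and climbs back to constant order at $k\asymp K^d$. If each input shares a token with its label, the third term disappears. We obtain the corresponding curve for every $W_p$ with $p<\infty$ and every $\beta\ge1$. One explicit learner is optimal for all $k$ at once, and for $p=1$ so is one fixed encoder. The main tool is a sharp stability inequality for fitting a map to unpaired samples.

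## 1 Introduction

An in-context learner receives labeled examples and a query, and predicts the label of the query. Mroueh [2023] models it as a function $f(\hat\rho_k,x)$ of the empirical measure of the $k$ examples and of the query. Its generalization is controlled by its Lipschitz constant $K$ in the Wasserstein geometry. Related assumptions underlie the later analyses of [Cole et al., 2026] and [Liu et al., 2026]. In this framework a small $K$ and a large $k$ are both favorable, since they bring the $k$-shot risk close to an idealized risk in which the whole task distribution is the context.

Mroueh [2023] applies the theory to encoders without positional encoding, under two prompt formats. In the *paired* format each example $(x_i,y_i)$ is one token. In the *interleaved* format, modeled on natural language, inputs and labels are separate tokens. Both receive the same guarantees. Yet in the second format the encoder sees only an unordered bag of tokens, and the idealized context reveals only the two marginals of the task.

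A finite bag holds more than this, because the random irregularities of the input cloud reappear, deformed, in the label cloud. These irregularities shrink as $k$ grows, and a regular learner eventually stops responding to them. This suggests two questions: *How well can a learner of given regularity predict from an interleaved prompt? How many shots should it be given?*

Our contributions are as follows. (1) Section 3 shows that, on tasks with uniform marginals, an interleaved encoder of bounded regularity loses all benefit from its context as $k\to\infty$. (2) Section 4 gives the whole learning curve for both formats, with matching bounds in $k$ and $K$, through a stability inequality for unpaired fitting. (3) Section 5 shows that one fixed encoder follows this curve. To our knowledge, neither the trade-off nor the stability inequality was previously known. Related work and all proofs are in the supplementary material.

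## 2 Preliminaries on Optimal Transport

Let $d\ge3$, $I=[0,1]^d$ and $\mathcal Z=I\times I$. We write $|\cdot|$ for the maximum norm, on $I$ and on $\mathcal Z$. Using Euclidean norms would only change constants. Fix $p\in[1,\infty)$ and let $W_p$ be the Wasserstein distance of order $p$. The marginals of $\rho\in\mathcal P(\mathcal Z)$ are $\rho_X$ and $\rho_Y$.

We use two standard facts. By Birkhoff's theorem,

$$W_p^p\Big(\frac1k\sum_i\delta_{z_i},\frac1k\sum_i\delta_{z_i'}\Big)=\min_{\pi\in S_k}\frac1k\sum_i|z_i-z'_{\pi(i)}|^p. \tag{1}$$

If $U_1,\dots,U_n$ are independent and uniform on $I$, then for $d\ge3$ (see [Goldman and Trevisan, 2021]),

$$\mathbb E\,W_p^p\Big(\frac1n\sum_i\delta_{U_i},\mathrm{Unif}(I)\Big)\le C_{d,p}\,n^{-p/d}. \tag{2}$$

## 3 Learning from a Bag of Tokens: Idealized Setting

Fix $\beta\ge1$, $L\ge2$ and $M\ge1$, and put $b=\lceil\beta\rceil-1$. Let $\mathcal H$ be the set of $L$-Lipschitz maps $h:I\to I$ whose partial derivatives of orders $1,\dots,b$ are bounded by $L$, those of order $b$ being $(\beta-b)$-Hölder with constant $L$. For $\beta=1$ this is the set of all $L$-Lipschitz maps. Constants $c,C$, and those implicit in $\asymp$, depend only on $d,p,\beta,L,M$.

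**Assumption 1.** *Each task $\rho$ is the law of $(x,h(x))$, where $h\in\mathcal H$ and $x\sim\mu$. The density of $\mu$ on $I$ lies in $[1/M,M]$, and $h_\sharp\mu$ has density at most $M$.*

The map need not be monotone or injective. Given a meta-distribution $\mathbb P$ on tasks, draw $\rho\sim\mathbb P$, then draw $(x_1,y_1),\dots,(x_k,y_k),(x,y)$ independently from $\rho$. With $\hat\rho_k=\frac1k\sum_i\delta_{(x_i,y_i)}$, the $k$-shot risk of an $\mathbb R^d$-valued learner is

$$\mathcal R_{k,\mathbb P}(f)=\mathbb E\,|f(\hat\rho_k,x)-y|.$$

The zero-shot risk is $\mathcal R_{0,\mathbb P}=\inf_\phi\mathbb E|\phi(x)-y|$, over measurable $\phi$.

**Assumption 2** ($K$-regularity)**.** *For all contexts $\hat\rho,\hat\rho'$ of length $k$ and all $x,x'\in I$,*

$$|f(\hat\rho,x)-f(\hat\rho',x')|\le K\big(W_p(\hat\rho,\hat\rho')+|x-x'|\big).$$

For $p=1$ this is the hypothesis of [Mroueh, 2023], restricted to contexts of length $k$.

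**Definition 1** (Bag Learner)**.** *A learner is a bag learner if $f(\rho,x)$ depends on $\rho$ only through $(\rho_X,\rho_Y)$.*

Interleaved encoders are bag learners (Section 5). Suppose all tasks of $\mathbb P$ have the same marginals. The idealized prediction $f(\rho,x)$ of a bag learner then does not depend on the task, so its risk is at least $\mathcal R_{0,\mathbb P}$. Regularity carries this over to long finite contexts.

**Proposition 1** (Return to Zero-Shot Risk)**.** *If both marginals of every task of $\mathbb P$ are uniform, then every $K$-regular bag learner satisfies*

$$\mathcal R_{k,\mathbb P}(f)\ge\mathcal R_{0,\mathbb P}-CKk^{-1/d}.$$

**Remark 1.** Lemma 1 of [Mroueh, 2023] bounds the gap between the $k$-shot and idealized risks by a multiple of $(1+K)k^{-1/(2d)}$. By Proposition 1, beating the zero-shot risk by a fixed margin requires $K\gtrsim k^{1/d}$. On these tasks an interleaved encoder can therefore learn only where that bound is vacuous.

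## 4 Learning from a Bag of Tokens: Few Shots Setting

Define

$$\mathfrak R^{\rm pair}(k,K)=\sup_{\mathbb P}\inf_f\mathcal R_{k,\mathbb P}(f),$$

where $\mathbb P$ ranges over meta-distributions satisfying Assumption 1 and $f$ over $K$-regular learners. Define $\mathfrak R^{\rm bag}(k,K)$ in the same way with $K$-regular bag learners. The learner may depend on $\mathbb P$ and $k$, so lower bounds hold after any amount of meta-training.

**Optimal learners.** Measure the fit of $g\in\mathcal H$ to a context by

$$D^{\rm pair}(g,\rho)=\Big(\int|g(x)-y|^p\,d\rho(x,y)\Big)^{1/p},\qquad D^{\rm bag}(g,\rho)=W_p(g_\sharp\rho_X,\rho_Y).$$

For $\bullet\in\{{\rm pair},{\rm bag}\}$, define the $j$-th coordinate of the prediction by

$$f^\bullet_K(\rho,x)_j=\inf_{g\in\mathcal H}\Big\{g(x)_j+\frac K{L+1}D^\bullet(g,\rho)\Big\}. \tag{3}$$

This is a variant of the Lipschitz extension formula of [McShane, 1934]. It involves neither $k$ nor $\mathbb P$.

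**Theorem 1** (Sharp Learning Curves)**.** *Let $K\ge L$ and $k\ge1$.*

1. *In the paired format, $\mathfrak R^{\rm pair}(k,K)\asymp k^{-\beta/d}+K^{-p\beta/d}$.*
2. *If $p\beta<d$, then*
$$\mathfrak R^{\rm bag}(k,K)\asymp k^{-\beta/d}+K^{-p\beta/d}+\min\Big\{1,\frac{k^{1/d}}K\Big\}^{\frac{p\beta}{d-p\beta}}.$$
3. *If $p\beta\ge d$, then $\mathfrak R^{\rm bag}(k,K)\asymp\mathfrak R^{\rm pair}(k,K)$ for $k\le cK^d$, and $\mathfrak R^{\rm bag}(k,K)\asymp1$ for $k\ge CK^d$.*

*The learners (3) are $K$-regular on all of $\mathcal P(\mathcal Z)\times I$, and they attain the upper bounds for all $k$ and $\mathbb P$ simultaneously. The lower bounds use only tasks with uniform marginals.*

For $p=1$ and $\beta<d$ there are four phases.

| Number of shots | Paired risk | Bag risk |
|---|---|---|
| $k\le K$ | $k^{-\beta/d}$ | $k^{-\beta/d}$ |
| $K\le k\le K^\beta$ | $K^{-\beta/d}$ | $K^{-\beta/d}$ |
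| $K^\beta\le k\le K^d$ | $K^{-\beta/d}$ | $(k^{1/d}/K)^{\beta/(d-\beta)}$ |
| $k\ge K^d$ | $K^{-\beta/d}$ | $1$ |

Up to $K^\beta$ shots, losing the pairing costs only a constant factor. Beyond that point additional correct examples are harmful. The learner cannot simply discard the surplus, since removing an example requires knowing which label goes with which input. For Lipschitz tasks the plateau vanishes, and the best number of shots is of order $K$. When $p\beta\ge d$, the gradual rise becomes a jump. In every case the risk returns to constant order at $k\asymp K^d$.

The upper bounds follow from the next inequality.

**Theorem 2** (Stability of Unpaired Fitting)**.** *Fix a task $(\mu,h)$ satisfying Assumption 1, a point $x\in I$ and $t\in(0,1]$. With probability at least $1-C\exp(-ckt^{d/\beta})$, every $g\in\mathcal H$ with $u:=|g(x)-h(x)|\ge t$ satisfies*

$$D^{\rm pair}(g,\hat\rho_k)\ge c\,u^{d/(p\beta)}\,u,\qquad D^{\rm bag}(g,\hat\rho_k)\ge c\,u^{d/(p\beta)}\min\{u,k^{-1/d}\}.$$

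By smoothness, an error $u$ at one point forces a comparable error on a region of volume about $u^{d/\beta}$. With pairs, each example in that region pays $u$. Without pairs, a wrong prediction can be matched to the label of another example, at a distance of about $k^{-1/d}$. Theorem 2 says that no further saving is possible, even when $g$ is chosen after seeing the sample.

For $\beta>1$ a covering argument proves this. For $\beta=1$ the class is too large for that argument. We use unusually close pairs of inputs instead, together with the fact that every Lipschitz map has a short description at one of boundedly many scales.

## 5 Encoder Transformers on Interleaved Prompts

Let inputs and labels occupy disjoint parts of a common token space, as words and sentiment labels do. Concretely, write a label $y$ as the token $\bar y=y+3e_1$. Some distinction of roles is necessary: without it, a volume-preserving diffeomorphism $h$ and its inverse generate identically distributed bags from uniform inputs.

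The prompt is $a=(x_1,\bar y_1,\dots,x_k,\bar y_k,x)$, and the prediction is read from its last token. An encoder without mask or positional encoding is permutation equivariant. Its prediction is therefore unchanged by permuting the first $2k$ tokens, so it is a bag learner. Its regularity can be bounded in terms of its weights [Vuckovic et al., 2021; Mroueh, 2023; Castin et al., 2024]. Whenever it is $K$-regular, the lower bounds of Theorem 1 apply, whatever its depth and width.

Encoders also attain the upper bounds.

**Proposition 2** (One Encoder for All Lengths)**.** *Let $p=1$, $K\ge L$ and $\epsilon>0$. There is an encoder, consisting of a tokenwise ReLU network, one self-attention head with a residual connection, and a ReLU read-out, that for every $k\ge1$ is $36K$-regular and within $\epsilon$ of $f_K^{\rm bag}$ on all interleaved prompts.*

Take $\epsilon=K^{-\beta/d}$ and apply the lower bounds with $36K$ in place of $K$. This gives the following.

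**Corollary 1.** *For $p=1$ and each $K\ge L$, there is one encoder whose worst-case risk, as a function of $k$, has the order stated in parts 2 and 3 of Theorem 1.*

## 6 Conclusion

Paired and interleaved encoders satisfy the same regularity assumption but have different learning curves. The optimal paired risk decreases to a floor set by $K$. The optimal interleaved risk matches it on short contexts and returns to constant order at about $K^d$ shots.

Our results concern exact labels and fixed dimension. The constants may be large, particularly at $\beta=1$, and we do not bound the size of the encoder in Proposition 2. The upper-bound proofs also work for $d\le2$, but there (2) fails and we do not determine the sharp curve. Masks and positional encodings can reveal the pairing, so the lower bounds for bag learners do not cover them.

## References

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

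H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*, 2020.

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296, 1983.

Z. Bai and T. Hsing. The broken sample problem. *Probability Theory and Related Fields*, 131, 2005.

I. Benjamini, M. Braverman, E. Tzalik, and G. Zakharov. Matching random point sets with minimum distortion. arXiv:2611.06845, 2026.

H. Bi, B. Schmitzer, and T. D. Stier. Density estimation from batched broken random samples. arXiv:2602.09833, 2026.

V. Castin, P. Ablin, and G. Peyré. How smooth is attention? *ICML*, 2024.

F. Cole, D. Wang, Y. Chen, Y. Lu, and R. Lai. In-context operator learning on the space of probability measures. arXiv:2601.09979, 2026.

M. DeGroot, P. Feder, and P. Goel. Matchmaking. *Annals of Mathematical Statistics*, 42, 1971.

J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 95, 1985.

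C. Durot and D. Mukherjee. Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306, 2024.

T. Furuya, M. V. de Hoop, and G. Peyré. Transformers are universal in-context learners. arXiv:2408.01367, 2024.

T. Furuya, D. Murari, and C.-B. Schönlieb. Approximation theory for Lipschitz continuous transformers. arXiv:2602.15503, 2026.

M. Goldman and D. Trevisan. Convergence of asymptotic costs for random Euclidean matching problems. *Probability and Mathematical Physics*, 2, 2021.

S. Gong, Y. Wu, and J. Xu. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186, 2026.

M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8, 2020.

S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

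C. Liu, C. Xie, F. Tan, Y. Zeng, and L. Zhu. A unified framework for in-context learning with causal and masked language models. arXiv:2607.04081, 2026.

E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 1934.

Y. Mroueh. Towards a statistical theory of learning to learn in-context with transformers. *NeurIPS*, 2023.

P. Rigollet and J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference*, 8, 2019.

M. Slawski and B. Sen. Permuted and unlinked monotone regression in $\mathbb R^d$: an approach based on mixture modeling and optimal transport. arXiv:2201.03528, 2022.

J. Unnikrishnan, S. Haghighatshoar, and M. Vetterli. Unlabeled sensing with random linear measurements. *IEEE Trans. Inform. Theory*, 64, 2018.

J. Vuckovic, A. Baratin, and R. Tachet des Combes. On the regularity of attention. arXiv:2102.05628, 2021.

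## A Supplementary Material

### A.1 Related Work: Unpaired Data and Regular Learners

**Unpaired samples.** The broken sample problem goes back to [DeGroot et al., 1971]. Bai and Hsing [2005] and Jiao et al. [2025] study detection when the joint law is known. The observation that sampling fluctuations carry information beyond the marginals belongs to this literature. Unknown linear maps are treated in [Unnikrishnan et al., 2018; Gong et al., 2026], and many independent unpaired batches in [Bi et al., 2026].

The closest nonparametric results assume monotonicity or cyclical monotonicity [Rigollet and Weed, 2019; Slawski and Sen, 2022; Durot and Mukherjee, 2024]. They allow noise, which we do not, and fitting by a Wasserstein distance between label distributions appears in [Rigollet and Weed, 2019]. Under those shape constraints the population marginals identify the map. Here they do not, and Theorem 2 measures how stably a finite sample identifies it. Benjamini et al. [2026] study the related problem of the least distortion of a bijection between independent random samples.

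**Regular learners.** Furuya et al. [2024] prove that transformers approximate continuous in-context maps uniformly in the context length, and Furuya et al. [2026] give a Lipschitz-constrained version. Proposition 2 is an elementary construction in that spirit. Hahn [2020] derives limitations at long lengths from the vanishing influence of single tokens. The deterioration in Theorem 1 has a different source, since it is absent for paired learners of the same regularity.

**Borrowed techniques.** Besides McShane's formula, (3) resembles the inverse sensitivity mechanisms of differential privacy [Asi and Duchi, 2020]. Our lower bounds use the hypercube method of [Assouad, 1983]. The choice of scale in Lemma 3 is a Fourier version of quantitative differentiation [Dorronsoro, 1985].

### A.2 Proofs of Section 3

**Lemma 1.** *If $f$ is a $K$-regular bag learner and two contexts of length $k$ have the same inputs, then*

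$$|f(\hat\rho,x)-f(\hat\rho',x)|\le KW_p(\hat\rho_Y,\hat\rho'_Y).$$

*Proof.* Let $\pi$ be optimal in (1) for the two label clouds, and put $\hat\rho''=\frac1k\sum_i\delta_{(x_i,y'_{\pi(i)})}$. This context has the same marginals as $\hat\rho'$, so $f(\hat\rho'',x)=f(\hat\rho',x)$. Also $W_p(\hat\rho,\hat\rho'')\le W_p(\hat\rho_Y,\hat\rho_Y')$. Apply Assumption 2. □

*Proof of Proposition 1.* Form $\hat\rho'$ by keeping the inputs of $\hat\rho_k$ and replacing its labels with fresh uniform points. Then $\hat\rho'$ is independent of $(x,y)$, so $\mathbb E|f(\hat\rho',x)-y|\ge\mathcal R_{0,\mathbb P}$. Each label cloud is a uniform sample. Lemma 1 and (2) give $\mathbb E|f(\hat\rho_k,x)-f(\hat\rho',x)|\le CKk^{-1/d}$. □

### A.3 Proofs of Section 4

We begin with two deterministic lemmas.

**Lemma 2** (A Cube of Disagreement)**.** *There is a constant $\kappa\in(0,1/(4L)]$ with the following property. For each $x\in I$ and $u\in(0,1]$ there is a family $\mathcal B(x,u)$ of at most $C$ cubes in $I$, each of side $r=\kappa u^{1/\beta}$ and contained in the ball of radius $u^{1/\beta}$ about $x$. Whenever $g,h\in\mathcal H$ satisfy $|g(x)-h(x)|\ge u$, we have $|g-h|\ge u/2$ throughout one of these cubes.*

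*Proof.* Take a cube $B_0\subset I$ containing $x$, of side $r_0=\kappa_0u^{1/\beta}$. Let $\phi$ be a coordinate of $g-h$ with $|\phi(x)|\ge u$, and let $P$ be its Taylor polynomial of degree $b$ at $x$. For a small constant $\kappa_0\le1/(4L)$,

$$|\phi-P|\le Cr_0^\beta\le u/4\quad\text{on }B_0.$$

Put $S=\max_{B_0}|P|\ge u$. By scaling and equivalence of norms on polynomials of degree at most $b$, the polynomial $P$ is $(C'S/r_0)$-Lipschitz on $B_0$ for a constant $C'\ge1$. Let $\mathcal B(x,u)$ be the subdivision of $B_0$ into $\lceil4C'\rceil^d$ equal cubes. On a cube containing a maximizer of $|P|$ we have $|P|\ge3S/4$, and hence $|\phi|\ge u/2$. □

**Lemma 3** (A Short Description at Some Scale)**.** *Let $A\ge1$, and let $\mathcal L$ be the set of $A$-Lipschitz maps $G:I\to[-A,A]^d$. For $\delta,\eta\in(0,1)$ there is an integer $J=J(d,A,\delta,\eta)$ such that the following holds.*

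*Let $q_0\ge2^J$ be a power of two and put $q_j=2^{-j}q_0$. There are sets $\mathcal G_j\subset\mathcal L$, for $0\le j<J$, with $|\mathcal G_j|\le\exp(\eta q_j^d)$. For every $G\in\mathcal L$, there are $j<J$ and $\tilde G\in\mathcal G_j$ such that $|G-\tilde G|\le\delta/q_j$ on all but at most $\eta q_j^d$ of the grid cells of side $1/q_j$.*

*Proof.* Expand $G$ in the orthonormal cosine basis of $L^2(I)$, with coefficients $G_\xi\in\mathbb R^d$ for $\xi\in\mathbb N_0^d$. Parseval's identity for $G$ and its gradient gives

$$\sum_\xi(1+|\xi|)^2\|G_\xi\|_2^2\le A_1^2$$

for some $A_1=A_1(d,A)\ge1$. Choose $\zeta\in(0,1)$, then $\gamma\in(0,1)$, then $J$, so that

$$64\zeta^2\delta^{-2}(4A/\delta)^d\le\eta,\qquad\gamma^d\Big(1+d\log\frac{3A_1}{\gamma\zeta}\Big)\le\eta,\qquad J\ge\Big(\frac{2A_1}{\gamma\zeta}\Big)^2.$$

Put $R_j=\gamma q_j$. Call the part of the expansion with $1+|\xi|\le R_j$ the *$j$-head*, and the remainder the *$j$-tail*.

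*Some tail is small.* Summing a geometric series for each $\xi$ gives

$$\sum_{j<J}R_j^2\sum_{1+|\xi|>R_j}\|G_\xi\|_2^2\le\tfrac43A_1^2.$$

So for some $j<J$, the $j$-tail has $L^2$ norm at most $2A_1/(\sqrt J R_j)\le\zeta/q_j$.

*There are few heads.* The $j$-heads lie in an ellipsoid with semi-axes $A_1/(1+|\xi|)\ge\zeta/q_j$, each repeated $d$ times. By volume comparison, the logarithm of its covering number at radius $\zeta/q_j$ is at most

$$d\sum_{1+|\xi|\le R_j}\Big(\log\frac{3A_1}{\gamma\zeta}+\log\frac{R_j}{1+|\xi|}\Big)\le R_j^d\Big(d\log\frac{3A_1}{\gamma\zeta}+1\Big)\le\eta q_j^d.$$

Here we used $\#\{\xi:1+|\xi|\le t\}\le t^d$, which also bounds the sum of the second logarithms by $\int_0^{R_j}t^{d-1}dt$.

For each ball of the cover, put into $\mathcal G_j$ one element of $\mathcal L$ whose $j$-head is in that ball and whose $j$-tail has norm at most $\zeta/q_j$, if there is one. Every $G\in\mathcal L$ is then within $4\zeta/q_j$ in $L^2$ of some $\tilde G\in\mathcal G_j$, for some $j<J$.

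*From $L^2$ to cells.* The map $G-\tilde G$ is $2A$-Lipschitz. If its norm exceeds $\delta/q_j$ somewhere in a cell, then it is at least $\delta/(2q_j)$ on a subcube of that cell of side $\delta/(4Aq_j)$. The number of such cells is at most

$$\frac{(4\zeta/q_j)^2}{(\delta/2q_j)^2\,(\delta/4Aq_j)^d}\le\eta q_j^d.\qquad\square$$

**Lemma 4** (Every Matching Has Many Errors)**.** *Fix a task $(\mu,h)$, a point $x\in I$, a number $u\in(0,1]$ and a cube $B\in\mathcal B(x,u)$ of side $r$. Put $n=kr^d$ and $v=\min\{u,k^{-1/d}\}$. With probability at least $1-Ce^{-cn}$, both of the following hold.*

1. *The cube $B$ contains at least $n/(2M)$ inputs.*
2. *For every $g\in\mathcal H$ with $|g(x)-h(x)|\le2u$ and $|g-h|\ge u/2$ on $B$, and for every $\pi\in S_k$, at least $cn$ indices $i$ satisfy $|g(x_i)-y_{\pi(i)}|>cv$.*

*Proof.* By enlarging $C$, we may assume that $n$ exceeds any given constant. Part 1 is Chernoff's bound, since $\mu(B)\ge r^d/M$. Call $|g(x_i)-y_{\pi(i)}|$ the *error* of index $i$.

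We use the following counting bound twice. Suppose that each ordered $m$-tuple of distinct indices has a certain property with probability at most $\omega$, and that the property depends only on the examples in the tuple. Disjoint tuples are independent, so

$$\Pr(\text{some }T\text{ disjoint tuples all have the property})\le\frac{(k^m\omega)^T}{T!}\le\Big(\frac{ek^m\omega}T\Big)^T. \tag{4}$$

**Case $\beta>1$.** Put $T=\lceil n/(12M)\rceil$, $s=kv^d\le1$ and $\varepsilon=\delta v$. Choose the constant $\delta\in(0,1/2)$ so that $12eM^3(4\delta)^d\le1/e$.

For a fixed measurable $\tilde g:B\to\mathbb R^d$, call a pair of distinct indices $(i,l)$ a *coincidence* if $x_i\in B$ and $|\tilde g(x_i)-y_l|\le2\varepsilon$. This has probability at most $M^2r^d(4\varepsilon)^d$. By (4), the probability of $T$ disjoint coincidences is at most

$$\big(eM^2(4\delta)^d\,sn/T\big)^T\le(s/e)^T. \tag{5}$$

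Divide $B$ into cubes of side at most $c\varepsilon^{1/\beta}$, and on each of them round the Taylor coefficients to multiples of $c\varepsilon$. This gives a deterministic family $\mathcal G$ that approximates every element of $\mathcal H$ within $\varepsilon$ on $B$, with

$$\log|\mathcal G|\le C(1+r^d\varepsilon^{-d/\beta})\log(2/\varepsilon)\le Cr^dv^{-d/\beta}\log(2/v).$$

The second inequality uses $r^dv^{-d/\beta}\ge\kappa^d$.

Let $n'=kv^{d/\beta}=\min\{ku^{d/\beta},k^{1-1/\beta}\}$. Then $n'\ge n^{1-1/\beta}$, $r^dv^{-d/\beta}=n/n'$ and $v^{-d(1-1/\beta)}=n'/s$. Hence, for large $n$,

$$\log|\mathcal G|\le Cn\,\frac{1+\log n'}{n'}\log\frac es\le\frac T2\log\frac es.$$

By (5), with probability at least $1-e^{-T/2}$ no element of $\mathcal G$ has $T$ disjoint coincidences.

Work on this event and that of part 1. Let $g,\pi$ be as in part 2, and suppose that fewer than $n/(4M)$ indices have error above $\varepsilon$. Then at least $n/(4M)$ indices with $x_i\in B$ have error at most $\varepsilon$. For each of them $\pi(i)\ne i$, because $\varepsilon<u/2$. Thus each $(i,\pi(i))$ is a coincidence for the element of $\mathcal G$ approximating $g$. Each such pair shares an index with at most two others, so a greedy choice yields $T$ disjoint ones. This contradiction proves part 2.

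**Case $\beta=1$.** Now $r=\kappa u$. Let $q_0$ be the largest power of two with $q_0^d\le n$, and set

$$q_j=2^{-j}q_0,\qquad N_j=q_j^d,\qquad\ell_j=r/q_j,\qquad\tau_j=2^{-j}\ell_0.$$

Then $1\le k\ell_0^d<2^d$ and $\ell_j\tau_j=\ell_0^2$. When $q_j\ge1$, partition $B$ into $N_j$ cubes of side $\ell_j$, called *$j$-cells*. A *twin* in a $j$-cell is a pair of inputs in that cell at distance at most $\tau_j$.

*Step 1: many cells contain twins.* First take a Poisson$(k/2)$ number of inputs. A $j$-cell consists of $4^{jd}$ cubes of side $\tau_j$. Their counts are independent Poisson variables with means at least $\lambda_j=2^{-jd}/(2M)\le1/2$. Each count is at least two with probability at least $\lambda_j^2/4$. The cells therefore contain twins independently, each with probability at least

$$2\theta:=1-e^{-1/(16M^2)}.$$

By Chernoff's bound, the probability that fewer than $\theta N_j$ cells contain a twin is at most $e^{-\theta N_j/4}$. This event persists when inputs are removed, and a Poisson$(k/2)$ variable is at most $k$ with probability at least $1/2$. For exactly $k$ inputs its probability is thus at most $2e^{-\theta N_j/4}$.

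*Step 2: a fixed map sends few twins near close pairs of other labels.* For fixed $\tilde g$ and $\delta\in(0,1)$, call a quadruple of distinct indices $(i,i',l,l')$ a *$j$-coincidence* if

$$x_i\in B,\quad|x_i-x_{i'}|\le\tau_j,\quad|y_l-\tilde g(x_i)|\le2\delta\ell_j,\quad|y_l-y_{l'}|\le(L+2)\tau_j.$$

Its probability $\omega$ satisfies

$$k^4\omega\le k^4M^4r^d(2\tau_j)^d(4\delta\ell_j)^d\big(2(L+2)\tau_j\big)^d\le C_1\delta^dN_j,$$

where $C_1=M^4(256(L+2))^d$ does not depend on $j$. Fix $\delta$ with $2eC_1\delta^d/\theta\le1/e$, and put $T_j=\lceil\theta N_j/2\rceil$. By (4), the probability of $T_j$ disjoint $j$-coincidences is at most $e^{-T_j}$.

*Step 3: union bound.* Write $B=z_B+rI$. For $g$ as in part 2, the map

$$G(w)=\big(g(z_B+rw)-h(x)\big)/r$$

belongs to the class $\mathcal L$ of Lemma 3 with $A=(L+2)/\kappa$. Apply that lemma with our $\delta$ and with $\eta=\theta/4$. The resulting $J$ is a constant, so $q_0\ge2^J$ for large $n$. Undo the rescaling and regard each $\mathcal G_j$ as a family of maps on $B$.

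With probability at least $1-3\sum_{j<J}e^{-\theta N_j/4}\ge1-Ce^{-cn}$, the following holds for every $j<J$: at least $\theta N_j$ of the $j$-cells contain a twin, and no element of $\mathcal G_j$ has $T_j$ disjoint $j$-coincidences.

*Step 4: conclusion.* Work on this event and put $\varepsilon=\delta\tau_J\ge cv$. Suppose that, for some $g,\pi$ as in part 2, fewer than $\theta N_J/4$ indices have error above $\varepsilon$. Lemma 3 gives $j<J$ and $\tilde g\in\mathcal G_j$ with $|g-\tilde g|\le\delta\ell_j$ outside at most $\theta N_j/4$ cells.

Choose one twin in each $j$-cell that has one. Discard the twins in exceptional cells and those containing an index with error above $\varepsilon$. At least $T_j$ twins $(i,i')$ remain. For each of them, $(i,i',\pi(i),\pi(i'))$ satisfies the four conditions of Step 2, because $\varepsilon\le\min\{\tau_j,\delta\ell_j\}$.

It remains to check that all these indices are distinct. If $x_i,x_l\in B$, then

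$$|g(x_i)-y_l|\ge u/2-Lr\ge u/4>\varepsilon.$$

So $\pi(i)$ and $\pi(i')$ index inputs outside $B$. Since $\pi$ is injective, the quadruples form at least $T_j$ disjoint $j$-coincidences, a contradiction. As $\theta N_J/4\ge cn$, part 2 follows. □

*Proof of Theorem 2.* We may assume $kt^{d/\beta}\ge1$. Apply Lemma 4 to every $u_m=2^mt\le1$, $m\ge0$, and every cube of $\mathcal B(x,u_m)$. The total failure probability is at most

$$\sum_{m\ge0}C\exp\big(-ck(2^mt)^{d/\beta}\big)\le C'\exp(-ckt^{d/\beta}).$$

Given $g$ with $u=|g(x)-h(x)|\ge t$, choose $m$ with $u_m\le u\le2u_m$. Lemma 2 provides a cube of $\mathcal B(x,u_m)$ on which $|g-h|\ge u_m/2$. Part 1 of Lemma 4 gives $D^{\rm pair}(g,\hat\rho_k)^p\ge cu^{d/\beta}u^p$. Part 2 and (1) give $D^{\rm bag}(g,\hat\rho_k)^p\ge cu^{d/\beta}\min\{u,k^{-1/d}\}^p$. □

*Proof of Theorem 1, upper bounds.* By Minkowski's inequality, $D^{\rm pair}(g,\cdot)$ is $(L+1)$-Lipschitz for $W_p$. So is $D^{\rm bag}(g,\cdot)$, because

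$$|D^{\rm bag}(g,\rho)-D^{\rm bag}(g,\rho')|\le LW_p(\rho_X,\rho'_X)+W_p(\rho_Y,\rho_Y'). \tag{6}$$

Each $g$ is $L$-Lipschitz and $L\le K$, so both learners (3) are $K$-regular.

Fix a task and a query $x$. Since $D^\bullet(h,\hat\rho_k)=0$, each coordinate of the prediction is at most the corresponding coordinate of $h(x)$. Therefore

$$|f_K^\bullet(\hat\rho_k,x)-h(x)|\le\sup_{g\in\mathcal H}\Big\{|g(x)-h(x)|-\frac K{L+1}D^\bullet(g,\hat\rho_k)\Big\}\le1. \tag{7}$$

On the event of Theorem 2, a map $g$ with $u=|g(x)-h(x)|\ge t$ contributes a nonpositive term to the supremum as soon as

$$cKu^{d/(p\beta)}\ge1\qquad\text{and, for the bag learner only,}\qquad cKu^{d/(p\beta)-1}\ge k^{1/d}.$$

These conditions hold for all $u\in(u_*,1]$ with the following choices of $u_*$:

- For the paired learner, $u_*=CK^{-p\beta/d}$.
- For the bag learner with $p\beta<d$, $u_*=CK^{-p\beta/d}+C(k^{1/d}/K)^{p\beta/(d-p\beta)}$.
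- For the bag learner with $p\beta\ge d$ and $k^{1/d}\le cK$, $u_*=CK^{-p\beta/d}$, since then $u^{d/(p\beta)-1}\ge1$.

On that event the error is at most $\max\{t,u_*\}$. Integrating the tail, the expected error is at most

$$u_*+\int_0^\infty Ce^{-ckt^{d/\beta}}dt\le u_*+Ck^{-\beta/d}.$$

Together with the bound $1$ in (7), this gives all the upper bounds after averaging over the query and the task. □

*Proof of Theorem 1, lower bounds.*

**The tasks.** Let $r=1/q$ for an integer $q\ge1$, and divide $I$ into $q^d$ cells of side $r$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/16]$ and to $0$ on $[1/5,\infty)$. Let $\mathrm{Rot}(\vartheta)$ rotate the first two coordinates by the angle $\vartheta$. The *twist* of the cell with center $z$ is

$$z+rw\longmapsto z+r\,\mathrm{Rot}\big(\vartheta\chi(\|w\|_2^2)\big)w,\qquad\vartheta=\alpha r^{\beta-1},$$

where $\alpha\in(0,1]$ is a small constant. It rotates each sphere about $z$ and is the identity near the boundary of the cell. It therefore preserves the uniform distribution on the cell.

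For $\sigma\in\{0,1\}^{q^d}$, let $h_\sigma$ twist the cells $Q$ with $\sigma_Q=1$ and fix the others. The maps

$$w\mapsto\vartheta^{-1}\big(\mathrm{Rot}(\vartheta\chi(\|w\|_2^2))w-w\big)$$

have derivatives of each order bounded uniformly in $\vartheta\in(0,1]$. So the derivatives of $h_\sigma-\mathrm{id}$ of order $j\le b+1$ are bounded by $C\alpha r^{\beta-j}$. In particular, those of order $b$ have increments at most

$$C\alpha r^{\beta-b}\min\{1,|x-x'|/r\}\le C\alpha|x-x'|^{\beta-b}.$$

As $L\ge2$, a small enough $\alpha$ puts every $h_\sigma$ in $\mathcal H$. Let $\mathbb P_r$ be the law of the task $(\mathrm{Unif}(I),h_\sigma)$ with $\sigma$ uniform. Both marginals of every such task are uniform.

**Flipping one cell.** Draw $\sigma$, the inputs and the query $x$. Let $Q$ be the cell containing $x$, and obtain $\sigma'$ by flipping $\sigma_Q$. This does not change the joint law. Let $\hat\rho,\hat\rho'$ be the contexts with these inputs, labeled by $h_\sigma$ and $h_{\sigma'}$. The triangle inequality gives

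$$2\mathcal R_{k,\mathbb P_r}(f)\ge\mathbb E\big(|h_\sigma(x)-h_{\sigma'}(x)|-|f(\hat\rho,x)-f(\hat\rho',x)|\big)_+. \tag{8}$$

The twist moves each point by at most $Cr^\beta$. On the ball $\|w\|_2\le1/4$ it is a rotation by $\vartheta$, so

$$\mathbb E|h_\sigma(x)-h_{\sigma'}(x)|\ge c_0r^\beta.$$

Given $x$ and $\sigma$, the number $N$ of inputs in $Q$ is Binomial$(k,r^d)$. Below, $C_0\ge c_0$ is a sufficiently large constant.

**The term $k^{-\beta/d}$.** Take $q=\lceil(2k)^{1/d}\rceil$. With conditional probability at least $1/2$ we have $N=0$, and then $\hat\rho=\hat\rho'$. By (8), the risk is at least $c_0r^\beta/4\ge ck^{-\beta/d}$.

**The term $K^{-p\beta/d}$.** Matching each example with its relabeled copy gives

$$\mathbb EW_p(\hat\rho,\hat\rho')\le Cr^\beta(\mathbb EN/k)^{1/p}\le C_0r^{\beta+d/p}.$$

By (8) and regularity, $2\mathcal R_{k,\mathbb P_r}(f)\ge r^\beta(c_0-C_0Kr^{d/p})$. Taking $q=\lceil(2C_0K/c_0)^{p/d}\rceil$ gives a risk of at least $cK^{-p\beta/d}$. These first two bounds hold for all $K$-regular learners.

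**The third term.** Now let $f$ be a bag learner. The two label clouds agree outside $Q$. Given $N\ge1$, each of them restricts on $Q$ to $N$ independent uniform points. The two restrictions depend on each other, but we can compare each with $\mathrm{Unif}(Q)$. By (2),

$$\mathbb E\big[W_p^p(\hat\rho_Y,\hat\rho'_Y)\mid N\big]\le\frac Ck\,r^pN^{1-p/d}.$$

If $p<d$, Jensen's inequality gives $\mathbb EW_p^p(\hat\rho_Y,\hat\rho_Y')\le Cr^dk^{-p/d}$. If $r=1$, the same bound holds for every $p$, because $N=k$. In either case Lemma 1 and (8) yield

$$2\mathcal R_{k,\mathbb P_r}(f)\ge c_0r^\beta-C_0Kr^{d/p}k^{-1/d}. \tag{9}$$

If $p\beta<d$, then $p<d$. Put

$$r_*=\min\Big\{1,\frac{c_0k^{1/d}}{2C_0K}\Big\}^{p/(d-p\beta)},\qquad q=\lceil1/r_*\rceil.$$

Then $r_*/2\le r\le r_*$, and the right side of (9) is at least $c_0r^\beta/2$. This is the third term in part 2. The largest of the three lower bounds is at least a third of their sum, which completes part 2.

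If $p\beta\ge d$, take $r=1$. The right side of (9) is at least $c_0/2$ whenever $k\ge(2C_0K/c_0)^d$, which completes part 3. □

### A.4 Proofs of Section 5

*Proof of Proposition 2.* Let $m(a)$ be the empirical measure of the $2k+1$ tokens of a prompt $a$, on the token space $I\cup(I+3e_1)$. For prompts $a,a'$, possibly of different lengths, with contexts $\hat\rho,\hat\rho'$ and queries $x,x'$, put

$$W=W_1(m(a),m(a')),\qquad\Delta(a,a')=W+|x-x'|.$$

Write $F(a)=f_K^{\rm bag}(\hat\rho,x)$.

*Step 1: $F$ is $18K$-Lipschitz for $\Delta$.* Put $w=k/(2k+1)\ge1/3$, and define $w'$ likewise. The measure $m(a)$ equals $w\hat\rho_X+(1-2w)\delta_x$ on the input cube, and a translate of $w\hat\rho_Y$ on the label cube.

Let $\varphi$ be 1-Lipschitz on one of the cubes, with $|\varphi|\le1$. The cubes are at distance $2$, so its extension by zero is 1-Lipschitz. Taking $\varphi=1$ on the label cube gives $|w-w'|\le W$. General $\varphi$ and Kantorovich–Rubinstein duality then give

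$$wW_1(\hat\rho_Y,\hat\rho_Y')\le2W,\qquad wW_1(\hat\rho_X,\hat\rho_X')\le4W+|x-x'|.$$

By (3) and (6),

$$|F(a)-F(a')|\le K\big(18W+4|x-x'|\big)\le18K\Delta(a,a').$$

*Step 2: a finite formula.* Fix $\eta>0$. Every 1-Lipschitz function on the token space is a uniform limit of piecewise affine 1-Lipschitz functions of the form $z\mapsto\min_l(t_l+|z-z_l|)$. By Arzelà–Ascoli and duality, there is a finite set $\Phi$ of such functions for which

$$W_\Phi(m,m'):=\max_{\varphi\in\Phi}\Big|\int\varphi\,d(m-m')\Big|\in\big[W_1(m,m')-\eta,\ W_1(m,m')\big]$$

for all probability measures $m,m'$ on the token space.

The set of prompts of all lengths is totally bounded for $\Delta$. Choose an $\eta$-net $a^1,\dots,a^S$, with queries $x^1,\dots,x^S$, and define

$$\tilde F(a)_j=\min_{s\le S}\Big\{F(a^s)_j+18K\big(W_\Phi(m(a),m(a^s))+|x-x^s|\big)\Big\}.$$

Step 1 gives $F(a)_j-18K\eta\le\tilde F(a)_j\le F(a)_j+36K\eta$. Take $\eta=\epsilon/(36K)$.

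The function $\tilde F$ is $18K$-Lipschitz for $\Delta$. For prompts of equal length, $\Delta(a,a')\le W_1(\hat\rho,\hat\rho')+2|x-x'|$. Hence $\tilde F$ is $36K$-regular for every $k$.

*Step 3: implementation.* Every continuous piecewise affine map with finitely many pieces is computed by a ReLU network [Arora et al., 2018]. Use one to embed each token as $z\mapsto(z,(\varphi(z))_{\varphi\in\Phi},0)$. Apply an attention head with zero query and key matrices, whose value matrix copies the second block into the third. Its attention weights are uniform. After the residual connection, the last token holds $x$ and all the averages $\int\varphi\,dm(a)$. The function $\tilde F$ is continuous and piecewise affine in these numbers, so a ReLU read-out computes it. None of the weights depends on $k$. □
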